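\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\title{The transportation distance to a bivariate stochastic dominance constraint is as hard as linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ssd}{\succeq_{(2)}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
For a scalar outcome, the transportation distance to the distributions that dominate a benchmark in the second order is the largest difference of two shortfall functions. We determine what remains of this formula for two criteria, when the order is generated by all concave non-decreasing utility functions. For finitely supported distributions and the $\ell_1$ ground norm, we express the distance by shortfalls below broken lines and a minimization over monotone multipliers. We then show that the value of any $m\times n$ matrix game can be read off one such distance with $O(mn)$ equally likely scenarios. Bivariate dominance is therefore decidable in strongly polynomial time if and only if general systems of linear inequalities are. It is also P-complete. Both conclusions extend to martingale couplings in the plane and to Blackwell's order with three states. Without any complexity assumption, we prove that a formula of bounded depth, built from arithmetic operations, comparisons, and sorting, needs size $2^{\Omega(N)}$ to decide dominance for $N$ real-valued scenarios. This holds even if one component of the benchmark takes only four values. With at most three values, dominance is decidable in strongly polynomial time, and by a formula of polylogarithmic depth and quasi-polynomial size.
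\end{abstract}

\section{Introduction}

Second-order stochastic dominance expresses the unanimous preference of risk-averse decision makers. It owes much of its use to a simple test: for scalar outcomes, one only has to compare two Lorenz curves or two shortfall functions. Optimization problems with this relation as a constraint were introduced in \cite{DR03}. They require a random outcome $G(x)$ to belong to the set $A_2(Y)$ of outcomes dominating a benchmark $Y$. For benchmarks that cannot be met, Dentcheva and Yi \cite{DY} propose the relaxation
\begin{equation}
\label{p:relaxed}
\min_{x\in\Xc}\; f(x)+\alpha\dist\big(G(x),A_2(Y)\big),
\end{equation}
where the distance is the Monge--Kantorovich distance of order one. Their numerical method rests on the identity
\begin{equation}
\label{e:DY}
\dist\big(X,A_2(Y)\big)=\sup_{\eta\in\Rb}\big(\Eb[(\eta-X)_+]-\Eb[(\eta-Y)_+]\big)_+ ,
\end{equation}
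which they prove for integrable scalar random variables. For finitely many scenarios, the penalty in \eqref{p:relaxed} is thus obtained by sorting and summing.

Many decisions are judged by more than one criterion. The order generated by all concave non-decreasing utility functions of several variables is used as a constraint in \cite{AL}. For vectors with equal means, it is also the order behind the comparison of experiments \cite{Blackwell}, martingale couplings \cite{Strassen}, and multidimensional inequality \cite{Kolm}. The classical test in this setting is a linear program; see \cite[Chapter 15]{MOA} and \cite{Dahl}. The same is true of the transportation distance, whose dual representations are studied in \cite{GRST,KR}. Other tests are available for weaker relations, such as those defined by linear scalarization \cite{KM,DR09} and the recent relaxations in \cite{Light,MW}. Johansen \cite{Johansen} and Bronshtein \cite{Bronshtein} proved that extremal convex functions are dense as soon as there are two variables, so no small family of utility functions serves all distributions. This leaves room for a formula adapted to the data, or for a combinatorial algorithm of the kind that network flows provide for first-order dominance.

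In this paper, we ask whether \eqref{e:DY} has a counterpart for two criteria. Our results concern random vectors with finitely many realizations, and the formulae for the distance refer to the $\ell_1$ norm in the plane.

We first extend \eqref{e:DY} by replacing the constant target $\eta$ with a target that depends on the other criterion. The new formula contains a minimization over monotone multipliers. Our main result is that this minimization is as general as linear programming. With every matrix $Q\in[0,1]^{m\times n}$ and every $\eta\in[0,1]$, we associate bivariate vectors $X$ and $Y$ on $4(m+1)(n+2)$ equally likely scenarios, depending affinely on $(Q,\eta)$, such that
\begin{equation}
\label{e:game}
\dist\big(X,A_2(Y)\big)=\frac{1}{400(m+1)^3(n+2)}\cdot\frac{(\eta-\val Q)_+}{1+\val Q}.
\end{equation}
Here $\val Q$ is the value of the matrix game $Q$. It follows that a strongly polynomial test of bivariate dominance exists if and only if Smale's ninth problem \cite{Smale} has a positive answer. The same construction shows that the test is P-complete. It also yields an unconditional exponential lower bound on the size of algebraic formulae of bounded depth, already for benchmarks whose first component takes four values. For at most three values, we give a strongly polynomial test. To our knowledge, these statements are new.

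Several earlier ideas enter the proofs. Shortfalls with targets depending on a second attribute were used by Bourguignon \cite{Bourguignon} for a different class of utility functions. Our test functions are an instance of Maxwell's correspondence between polyhedral surfaces and stresses in plane frameworks \cite{Maxwell}. Equality in Jensen's inequality confines a martingale coupling to the cells of such a surface, as in the convex pavings of \cite{DMT}. The closest hardness results that we know concern three-way transportation problems \cite{DO} and the linear equations of plane trusses \cite{KZ}. The bound for formulae follows Mulmuley's principle that many breakpoints in a parametric problem prevent shallow computation \cite{Mulmuley}, and it uses the sawtooth approximation of the parabola from \cite{Yarotsky}.

The plan is the following. Section~\ref{s:sd} fixes the notation and recalls the dual form of the distance. Section~\ref{s:formula} contains the bivariate extension of \eqref{e:DY}. In section~\ref{s:embedding}, we embed linear programs into the plane by proving a lower bound for the distance and constructing a projection that attains it. Section~\ref{s:complexity} draws the consequences for algorithms, and section~\ref{s:explicit} those for explicit formulae.

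\section{Bivariate Stochastic Dominance}
\label{s:sd}

Points of the plane are written as $(s,t)$, and $\|(s,t)\|=|s|+|t|$. Inequalities and positive parts of vectors are understood componentwise. Let $\Wc$ be the set of convex functions $w:\Rb^2\to\Rb$ with all subgradients in $[-1,0]^2$. These are the convex non-increasing functions that are $1$-Lipschitz.

\begin{definition}
An integrable random vector $X=(X_1,X_2)$ \emph{dominates in the second order} an integrable random vector $Y=(Y_1,Y_2)$, denoted $X\ssd Y$, if $\Eb[w(X)]\le\Eb[w(Y)]$ for all $w\in\Wc$.
\end{definition}

By scaling and monotone approximation, this is equivalent to $\Eb[u(X)]\ge\Eb[u(Y)]$ for all concave non-decreasing $u:\Rb^2\to\Rb$. Let $W(X,Z)$ be the smallest value of $\Eb\|X-Z\|$ over all couplings of the two distributions. We set
\[
A_2(Y)=\{Z: Z\ssd Y\},\qquad \dist\big(X,A_2(Y)\big)=\inf\{W(X,Z): Z\in A_2(Y)\}.
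\]
From now on, $X$ and $Y$ have finitely many realizations $x_l$ and $y_j=(y_{j1},y_{j2})$, with positive probabilities $p_l$ and $q_j$. Realizations may be repeated. The next lemma is a finite version of the duality in \cite{GRST,KR}; we include its short proof.

\begin{lemma}
\label{l:dual}
Let $\mu$ range over the nonnegative matrices with row sums $p_l$ and column sums $q_j$. Then
\begin{equation}
\label{e:dual}
\dist\big(X,A_2(Y)\big)=\min_\mu\sum_l\Big\|\Big(\sum_j\mu_{lj}(y_j-x_l)\Big)_+\Big\|
=\max_{w\in\Wc}\big(\Eb[w(X)]-\Eb[w(Y)]\big).
\end{equation}
\end{lemma}
\begin{proof}
For $w\in\Wc$ and $Z\in A_2(Y)$, we have $\Eb[w(X)]-\Eb[w(Y)]\le \Eb[w(X)]-\Eb[w(Z)]\le W(X,Z)$. Given $\mu$, the vector with realizations $\max(x_l,\sum_j\mu_{lj}y_j/p_l)$ dominates $Y$ by Jensen's inequality. Hence, the distance lies between the third and the second expression in \eqref{e:dual}.

The second expression equals $\min_\mu\max_{\xi_l\in[0,1]^2}\sum_{l,j}\mu_{lj}\langle\xi_l,y_j-x_l\rangle$. By the minimax theorem and the duality of the transportation problem, it equals $\sum_lp_l\alpha_l-\sum_jq_j\beta_j$ for some $\xi_l\in[0,1]^2$ and some numbers satisfying $\alpha_l-\beta_j\le\langle\xi_l,y_j-x_l\rangle$. The function $w(y)=\max_l(\alpha_l-\langle\xi_l,y-x_l\rangle)$ belongs to $\Wc$, and $w(x_l)\ge\alpha_l$, $w(y_j)\le\beta_j$. Thus, the three expressions coincide.
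\end{proof}

In particular, the distance vanishes exactly when $X\ssd Y$. For $N$ equally likely scenarios, this means that $x_l\ge\sum_jH_{lj}y_j$ for all $l$, with some doubly stochastic matrix $H$.

\section{Formula for the transportation distance}
\label{s:formula}

Let $s_0<s_1<\dots<s_m$ be the values of $Y_1$. For each $i$, let $T_i$ consist of the second coordinates of the following points: all realizations of $Y$, and all points where the line $s=s_i$ meets a segment joining two realizations strictly on opposite sides of it. If $Y$ has $N$ realizations, then $|T_i|\le N^2$.

Let $\Gamma$ be the finite set of functions $\gamma:\Rb\to\Rb$ that satisfy $\gamma(s_i)\in T_i$ for all $i$, are affine on each interval $[s_{i-1},s_i]$, and are constant on $(-\infty,s_0]$ and on $[s_m,\infty)$. We denote by $a_i(\gamma)$ the right derivative of $\gamma$ at $s_i$ minus the left derivative. We use two kinds of shortfall differences:
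\begin{align*}
D_i&=\Eb[(s_i-X_1)_+]-\Eb[(s_i-Y_1)_+],\\
D(\gamma)&=\Eb[(\gamma(X_1)-X_2)_+]-\Eb[(\gamma(Y_1)-Y_2)_+].
\end{align*}

\begin{theorem}
\label{t:formula}
For bivariate $X$ and $Y$ with finitely many realizations,
\begin{equation}
\label{e:formula}
\dist\big(X,A_2(Y)\big)=\min_{\pi}\bigg\{\max_{i,\;t\in T_i}\big(D_i+\pi_i(t)\big)_+
+\max_{\gamma\in\Gamma}\Big(D(\gamma)+\sum_{i=0}^m a_i(\gamma)\,\pi_i(\gamma(s_i))\Big)_+\bigg\},
\end{equation}
where the minimum is taken over all non-decreasing functions $\pi_i:T_i\to[0,\infty)$, $i=0,\dots,m$.
\end{theorem}
\begin{proof}
Let $\Kc$ be the polytope of all $(\phi,z)\in\Rb_+^{m+1}\times\Rb_+^\Gamma$ such that $\sum_i\phi_i\le1$, $\sum_\gamma z_\gamma\le 1$, and
\begin{equation}
\label{e:kink}
\phi_i+\sum_{\gamma:\,\gamma(s_i)\ge t}z_\gamma a_i(\gamma)\ge0\qquad\text{for all } i \text{ and all } t\in T_i.
\end{equation}
With a point of $\Kc$, we associate the function
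\[
w_{\phi,z}(s,t)=\sum_i\phi_i(s_i-s)_++\sum_\gamma z_\gamma(\gamma(s)-t)_+ .
\]
We first show that $w_{\phi,z}\in\Wc$. The function is locally convex off the lines $s=s_i$. Near a point $(s_i,t)$ with $t\notin T_i$, it is an affine function plus a multiple of $(s_i-s)_+$. The coefficient is $\phi_i+\sum_{\gamma(s_i)>t}z_\gamma a_i(\gamma)$, which is nonnegative. Hence, $w_{\phi,z}$ is convex on every line avoiding a certain finite set, and it is convex everywhere by continuity. Its slopes in $t$ lie in $[-1,0]$. Its slope in $s$ equals $-\sum_i\phi_i$ for $s<s_0$ and $0$ for $s>s_m$, so these slopes lie in $[-1,0]$ as well.

Next, we show that these functions suffice in \eqref{e:dual}. Given $w\in\Wc$, we define for $s\in\Rb$ and $p\in[0,1]$
\[
L(s,p)=\min_\lambda\Big\{\sum_j\lambda_j\big(w(y_j)+p\,y_{j2}\big)+\Big(\sum_j\lambda_jy_{j1}-s\Big)_+\Big\},
\qquad \tilde w(s,t)=\max_{p\in[0,1]}\big(L(s,p)-pt\big),
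\]
where $\lambda$ ranges over the probability vectors. Taking a unit vector for $\lambda$ gives $\tilde w(y_j)\le w(y_j)$. On the other hand, let $-p$ be a subgradient of $w(s,\cdot)$ at $t$. For any $\lambda$, the point $(\bar s,\bar t)=\sum_j\lambda_jy_j$ satisfies
\[
\sum_j\lambda_jw(y_j)+p\bar t+(\bar s-s)_+\ \ge\ w(\bar s,\bar t)+(\bar s-s)_++p\bar t\ \ge\ w(s,\bar t)+p\bar t\ \ge\ w(s,t)+pt .
\]
Thus, $\tilde w\ge w$ everywhere, and replacing $w$ with $\tilde w$ does not decrease $\Eb[w(X)]-\Eb[w(Y)]$.

The epigraph of $L(\cdot,p)$ is the convex hull of the points $(y_{j1},w(y_j)+p\,y_{j2})$ plus the cone generated by $(1,0)$ and $(-1,1)$. Therefore,
\[
L(s,p)=L(s_m,p)+\sum_i\kappa_i(p)(s_i-s)_+\quad\text{with }\kappa_i(p)\ge0,\ \ \sum_i\kappa_i(p)=1 .
\]
For $s=s_i$, the minimum defining $L$ is attained at a vertex of the simplex or at a point where an edge crosses the hyperplane $\sum_j\lambda_jy_{j1}=s_i$. Hence, $L(s_i,\cdot)$ is concave and piecewise affine with slopes in $T_i$. Let $0=p^0<\dots<p^n=1$ include the breakpoints of all these functions, and set
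\[
z_k=p^k-p^{k-1},\qquad \gamma_k=\big(L(\cdot,p^k)-L(\cdot,p^{k-1})\big)/z_k,\qquad \phi_i=\kappa_i(0).
\]
Then $\gamma_k\in\Gamma$ and $\gamma_1\ge\dots\ge\gamma_n$. For every $s$, the function $L(s,\cdot)$ is affine on $[p^{k-1},p^k]$ with slope $\gamma_k(s)$, which gives
\[
\tilde w(s,t)=L(s,0)+\sum_kz_k(\gamma_k(s)-t)_+ .
\]
Up to a constant, this is $w_{\phi,z}$, where the weights of equal $\gamma_k$ are added. The indices with $\gamma_k(s_i)\ge t$ form an initial segment $\{1,\dots,l\}$, possibly empty. The left side of \eqref{e:kink} is then $\kappa_i(p^l)\ge0$, so $(\phi,z)\in\Kc$.

Lemma~\ref{l:dual} now shows that the distance is the maximum of $\sum_i\phi_iD_i+\sum_\gamma z_\gamma D(\gamma)$ over $\Kc$. The dual linear program minimizes $\theta_1+\theta_2$ over $\theta_1,\theta_2,\nu_{it}\ge0$ subject to
\[
D_i+\sum_{t\in T_i}\nu_{it}\le\theta_1\quad\text{for all } i,\qquad
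D(\gamma)+\sum_ia_i(\gamma)\sum_{t\le\gamma(s_i)}\nu_{it}\le\theta_2\quad\text{for all }\gamma .
\]
The substitution $\pi_i(t)=\sum_{t'\le t}\nu_{it'}$ yields \eqref{e:formula}.
\end{proof}

If $X_1$ and $Y_1$ equal the same constant, then every $\gamma$ is constant, $\pi=0$ is optimal, and we recover \eqref{e:DY} for finitely many scenarios. In general, slack in the shortfall inequalities of the first criterion can be spent on the second one, and the multipliers $\pi_i$ record how it is spent.

\begin{corollary}
\label{c:criterion}
In the setting of Theorem~\ref{t:formula}, $X\ssd Y$ if and only if $X_1\ge s_0$ and non-decreasing functions $\pi_i$ on $T_i$, $i=1,\dots,m$, exist such that
\begin{equation}
\label{e:criterion}
0\le\pi_i\le-D_i\quad\text{for all } i,\qquad D(\gamma)+\sum_{i=1}^ma_i(\gamma)\,\pi_i(\gamma(s_i))\le0\quad\text{for all }\gamma\in\Gamma.
\end{equation}
\end{corollary}
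\begin{proof}
Both maxima in \eqref{e:formula} must vanish. Since $D_0=\Eb[(s_0-X_1)_+]\ge0$, the inequality $D_0+\pi_0\le0$ means that $X_1\ge s_0$ and $\pi_0=0$.
\end{proof}

\section{Embedding of linear programs}
\label{s:embedding}

We now show that the coefficients multiplying $\pi$ in \eqref{e:formula} can be prescribed. Let $a^1,\dots,a^n\in[-1,1]^m$ and $c_1,\dots,c_n\in[-R,R]$, where $m,n\geq1$ and $R>0$. We consider the linear program
\begin{equation}
\label{p:chain}
\theta^*=\min\big\{\theta\ge0:\ c_k+\langle a^k,\pi^k\rangle\le\theta\ \ (k=1,\dots,n),\quad 0\le\pi^1\le\dots\le\pi^n\big\}
\end{equation}
in the variables $\theta\in\Rb$ and $\pi^k\in\Rb^m$. Its dual is
\begin{equation}
\label{p:chaindual}
\theta^*=\max\Big\{\sum_kc_kz_k:\ z\ge0,\quad\sum_kz_k\le1,\quad\sum_{j\ge k}z_ja^j\ge0\ \ (k=1,\dots,n)\Big\}.
\end{equation}

We fix the constants
\[
\rho=\frac1{4m(m+1)},\qquad\epsilon=\frac{1}{200(m+1)^3R},
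\]
and write $e=(0,1)$. The data are stored in the bends of the broken lines
\[
\gamma_k(s)=k+\rho\sum_{i=1}^ma^k_i\,(i-s)_+\quad(k=1,\dots,n),\qquad\gamma_0=0,\qquad\gamma_{n+1}=n+1 .
\]
All their slopes are at most $1/8$ in absolute value, and $|\gamma_k(s)-k|\le1/8$ for $s\ge0$. The \emph{cells} are the trapezoids
\[
C_{ik}=\{(s,t):\ i\le s\le i+1,\ \ \gamma_k(s)\le t\le\gamma_{k+1}(s)\},\qquad i=0,\dots,m,\quad k=0,\dots,n .
\]
The cells with the same $k$ form \emph{band} $k$. The \emph{center} of a cell is the average of its four vertices.

A scenario is a pair consisting of a cell and one of its vertices. We give equal probabilities to these $4(m+1)(n+1)$ scenarios and define four random vectors.
\begin{itemize}
\item The benchmark $Y$ is the vertex.
\item The truncated benchmark is $Y'=(\min(Y_1,m),Y_2)$. Its first component takes $m+1$ values.
\item In the bands $k<n$, the vector $X^0$ is the center of the cell. In band $n$, it is the average of all centers of that band.
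\item In band $k$, the outcome is $X=X^0+\epsilon(c_k-c_{k+1})e$, where $c_0=c_{n+1}=0$.
\end{itemize}
Notice that $\Eb[X]=\Eb[X^0]=\Eb[Y]$. For fixed $R$, all realizations are affine functions of the data, and they can be computed with $O(mn)$ arithmetic operations. The benchmarks do not depend on $c$.

\begin{lemma}
\label{l:lower}
We have $\dist(X,A_2(Y))\ge\dist(X,A_2(Y'))\ge\epsilon\theta^*/(n+1)$.
\end{lemma}
\begin{proof}
The first inequality holds because $Y\ge Y'$. Let $z$ solve \eqref{p:chaindual}, and define
\[
w(s,t)=\max_{0\le k\le n}\ \sum_{j=k+1}^nz_j\big(\gamma_j(s)-t\big).
\]
In each sum, the coefficients of the functions $(i-s)_+$ are nonnegative by the constraints of \eqref{p:chaindual}. The slopes in $s$ and in $t$ therefore lie in $[-1/8,0]$ and $[-1,0]$, and $w\in\Wc$. In band $k$, the maximum is attained at the index $k$. Hence, $w$ is affine on each cell and vanishes on band $n$. It does not depend on $s$ for $s\ge m$. We infer that
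\[
\Eb[w(X^0)]=\Eb[w(Y)]=\Eb[w(Y')].
\]
In band $k$, the second coordinate of $X^0$ is within $1/8$ of $k+1/2$, and $X$ differs from $X^0$ by a vertical shift of at most $2\epsilon R\le1/4$. Thus, both points lie in band $k$, where the slope of $w$ in $t$ is $-\sum_{j>k}z_j$. Consequently,
\[
\Eb[w(X)]-\Eb[w(Y')]=-\frac{\epsilon}{n+1}\sum_{k=0}^n(c_k-c_{k+1})\sum_{j>k}z_j=\frac{\epsilon}{n+1}\sum_jc_jz_j=\frac{\epsilon\theta^*}{n+1},
\]
and Lemma~\ref{l:dual} applies.
\end{proof}

To construct a projection, we exchange mass between neighboring cells. Let two cells $C$ and $C'$ share an edge, with $C$ to the left of $C'$ or below it. A \emph{transfer} for this pair is a vector $v$ that is parallel to the edge or points from the side of $C$ to the side of $C'$. Applying the transfer moves the center of $C$ by $v$ and the center of $C'$ by $-v$.

\begin{lemma}
\label{l:exchange}
Apply one transfer of norm at most $1/32$ to each pair of neighboring cells. Then the moved centers are the means of probability measures $\nu_C$ whose average over all cells is the distribution of $Y$.
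\end{lemma}
\begin{proof}
We start with the uniform measure $\nu_C$ on the vertices of $C$. Let $y$ be a vertex of $C$ and $y'$ a vertex of $C'$. An exchange of size $\sigma\ge0$ passes mass $\sigma$ located at $y$ from $\nu_C$ to $\nu_{C'}$, and mass $\sigma$ located at $y'$ from $\nu_{C'}$ to $\nu_C$. It preserves the sum of the measures and moves their means by $\sigma(y'-y)$ and $-\sigma(y'-y)$.

Let $[p,q]$ be the common edge, with $p$ its lower end if the edge is vertical and its left end otherwise. Let $p'\ne q$ be the other vertex of $C'$ adjacent to $p$. A transfer has the form $v=\alpha(q-p)+\beta(p'-p)$ with $\beta\ge0$. It is realized by an exchange of size $|\alpha|$ with $(y,y')=(p,q)$ or $(q,p)$, together with an exchange of size $\beta$ with $(y,y')=(p,p')$. One of the vectors $q-p$ and $p'-p$ is $(0,b)$ with $b\ge3/4$, and the other is $(1,g)$ with $|g|\le1/8$. Hence,
\[
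|\alpha|+\beta\le|v_1|+\tfrac43\big(|v_2|+\tfrac18|v_1|\big)\le2\|v\|\le\tfrac1{16}.
\]
A cell has at most four neighbors, so it gives away a total mass of at most $1/4$. Each vertex starts with mass $1/4$, and all measures remain nonnegative.
\end{proof}

\begin{theorem}
\label{t:embedding}
Assume that problem \eqref{p:chain} has an optimal solution with $\pi^k_i\le R$ for all $i$ and $k$. Then
\[
\dist\big(X,A_2(Y)\big)=\dist\big(X,A_2(Y')\big)=\frac{\epsilon\,\theta^*}{n+1}.
\]
A projection onto either set is obtained by adding $\epsilon\theta^*e$ to $X$ in band $0$.
\end{theorem}
\begin{proof}
We take such a solution and put $\pi^0=0$ and $\pi^k_0=\pi^k_{m+1}=0$. Since $\pi=0$ is feasible with $\theta=R$, we have $\theta^*\le R$. The slope of $\gamma_k$ on $[i,i+1]$ is $g_{ik}=-\rho\sum_{l>i}a^k_l$. Let $\delta=(m+1)\epsilon/\rho$. For $i=0,\dots,m$ and $k=1,\dots,n$, we define
\[
v_{ik}=\delta\,(\pi^k_i-\pi^k_{i+1})\,(1,g_{ik})+\epsilon\big(\theta^*-c_k-\langle a^k,\pi^k\rangle\big)e .
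\]
The coefficient of $e$ is nonnegative, so $v_{ik}$ is a transfer for the pair $(C_{i,k-1},C_{ik})$. We have
\[
\sum_{i=0}^m(\pi^k_i-\pi^k_{i+1})=0,\qquad
\sum_{i=0}^m(\pi^k_i-\pi^k_{i+1})\,g_{ik}=-\rho\sum_{l=1}^ma^k_l\sum_{i<l}(\pi^k_i-\pi^k_{i+1})=\rho\langle a^k,\pi^k\rangle .
\]
Set $v_{i0}=v_{i,n+1}=0$, $\tilde c_0=\tilde c_{n+1}=\theta^*$, and $\tilde c_k=c_k$ for $1\le k\le n$. It follows that
\begin{equation}
\label{e:bandsum}
\sum_{i=0}^mv_{ik}=(m+1)\,\epsilon\,(\theta^*-\tilde c_k)\,e,\qquad k=0,\dots,n+1 .
\end{equation}
For $k=0,\dots,n-1$ and $i=0,\dots,m+1$, we define
\[
u_{ik}=\sum_{l=i}^m\big(v_{l,k+1}-v_{lk}-\epsilon(\tilde c_k-\tilde c_{k+1})e\big).
\]
Then $u_{m+1,k}=0$, and $u_{0k}=0$ by \eqref{e:bandsum}. For $1\le i\le m$, the first coordinate of $u_{ik}$ is $\delta(\pi^{k+1}_i-\pi^k_i)\ge0$. Hence, $u_{ik}$ is a transfer for the pair $(C_{i-1,k},C_{ik})$. Within band $n$, we use zero transfers.

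We check the size of these vectors. Their first coordinates are at most $\delta R\le4(m+1)^3\epsilon R$ in absolute value. Since $|g_{ik}|\le\rho m$, the second coordinate of $v_{ik}$ is bounded by
\[
m(m+1)\epsilon R+(m+2)\epsilon R=(m^2+2m+2)\,\epsilon R .
\]
That of $u_{ik}$ is bounded by $m\big(2(m^2+2m+2)+2\big)\epsilon R\le2(m+1)^3\epsilon R$. All norms are therefore at most $6(m+1)^3\epsilon R<1/32$, and Lemma~\ref{l:exchange} applies.

For $k<n$, the center of $C_{ik}$ moves by
\[
v_{i,k+1}-v_{ik}+u_{i+1,k}-u_{ik}=\epsilon(\tilde c_k-\tilde c_{k+1})e .
\]
By \eqref{e:bandsum}, the average of the centers in band $n$ moves by $\epsilon(\tilde c_n-\tilde c_{n+1})e$. Let $Z'=X^0+\epsilon(\tilde c_k-\tilde c_{k+1})e$ in band $k$. Jensen's inequality, applied to each $\nu_C$ in the bands $k<n$ and to the average of the $\nu_C$ in band $n$, gives $Z'\ssd Y$.

The vector $Z'$ equals $X+\epsilon\theta^*e$ in band $0$, $X-\epsilon\theta^*e$ in band $n$, and $X$ elsewhere. The vector $Z$ described in the statement thus satisfies $Z\ge Z'\ssd Y\ge Y'$. Moreover, $\Eb\|Z-X\|=\epsilon\theta^*/(n+1)$. Lemma~\ref{l:lower} completes the proof.
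\end{proof}

For a matrix $Q$ with columns $q^1,\dots,q^n$, let $\val Q=\max_p\min_k\langle q^k,p\rangle$, where $p$ ranges over the probability vectors.

\begin{corollary}
\label{c:game}
For every $Q\in[0,1]^{m\times n}$ and $\eta\in[0,1]$, bivariate vectors $X$ and $Y$ with equal means exist on $4(m+1)(n+2)$ equally likely scenarios such that \eqref{e:game} holds. Their realizations are affine functions of $(Q,\eta)$ with rational coefficients and can be computed with $O(mn)$ arithmetic operations. In particular, $X\ssd Y$ if and only if $\val Q\ge\eta$.
\end{corollary}
\begin{proof}
We use \eqref{p:chain} with $n+1$ constraints: $a^k=-q^k$ and $c_k=\eta$ for $k\le n$, while $a^{n+1}=\one$ is the vector of ones and $c_{n+1}=-1$. The constraints read
\[
\langle q^k,\pi^k\rangle\ge\eta-\theta\quad(k\le n),\qquad\langle\one,\pi^{n+1}\rangle\le1+\theta .
\]
Since $Q\ge0$, each $\pi^k$ may be replaced with $\pi^{n+1}$. A number $\theta\ge0$ is therefore feasible exactly when $(1+\theta)\val Q\ge\eta-\theta$. We obtain $\theta^*=(\eta-\val Q)_+/(1+\val Q)\le1$. The entries of an optimal solution are at most $2$, and Theorem~\ref{t:embedding} applies with $R=2$.
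\end{proof}

The number of scenarios is linear in the number of entries of $Q$, and the factor in \eqref{e:game} is only polynomially small. Taking $\eta=1$, we see that a method for the bivariate distance with nearly linear running time and polylogarithmic dependence on the accuracy would give such a method for the value of every dense matrix game.

\section{Complexity of the Bivariate Relaxation}
\label{s:complexity}

An algorithm is \emph{strongly polynomial} if its number of arithmetic operations and comparisons is polynomial in the number of input entries. One may take the entries to be real, as in \cite{Smale}. One may also take them to be rational and require, in addition, that all intermediate numbers have polynomial length. The next theorem holds under either convention.

\begin{theorem}
\label{t:smale}
If one of the following problems has a strongly polynomial algorithm, then all of them do:
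\begin{itemize}
\item[{\rm(i)}] deciding whether a system of linear inequalities has a solution;
\item[{\rm(ii)}] computing $\dist(X,A_2(Y))$ for bivariate vectors with finitely many realizations;
\item[{\rm(iii)}] deciding $X\ssd Y$ for bivariate vectors with equal means and equally likely scenarios.
\end{itemize}
\end{theorem}
\begin{proof}
An algorithm for (i) solves linear programs. Indeed, in the system of primal and dual optimality conditions, we turn each inequality in turn into an equation whenever this preserves solvability, and then we solve the equations. By Lemma~\ref{l:dual}, this yields an algorithm for (ii), and hence one for (iii).

Assume that we have an algorithm for (iii). We can then decide whether a system $Mp=0$, $p\ge0$ has a nonzero solution. To this end, we scale $M$ so that its entries lie in $[-1,1]$, and we form the game $Q$ with the columns $(\one\pm M_l)/2$, where $M_l$ runs over the rows of $M$. A nonzero solution exists exactly when $\val Q\ge1/2$, which Corollary~\ref{c:game} turns into an instance of (iii).

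The remaining step is a form of the classical passage from games to linear programs; cf.\ \cite{Adler}. After introducing slack variables, splitting free variables, and homogenizing, (i) asks for a solution of $Mp=0$, $p\ge0$ with $p_1>0$. If no nonzero solution exists, the answer is negative. Otherwise, we go through the variables and temporarily fix each of them at zero whenever a nonzero solution survives. The variables left over form a nonempty set $J$, which is the exact support of some solution $\bar p$.

If $1\in J$, the answer is positive. If $1\notin J$, we release the fixed variables and drop the sign constraints on $J$. This does not change the answer, because adding a large multiple of $\bar p$ restores the signs. We eliminate the variables in $J$ and obtain a problem of the same form with fewer variables. Repeating this, we finish after quadratically many calls to (iii). Every system that occurs arises from the original one by Gaussian elimination, so rational entries keep polynomial length \cite{Edmonds}.
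\end{proof}

Dominance in any dimension is a system of linear inequalities, by the proof of Lemma~\ref{l:dual}. In the sense of Theorem~\ref{t:smale}, two criteria are thus as hard as any number of criteria.

For the remaining results, we read problem \eqref{p:chain} as a computation. A \emph{program} has $m$ registers $r=(r_1,\dots,r_m)$, initially zero. It executes $n-1$ instructions of the form
\[
r_i\leftarrow\max\big(r_i,\ \langle\alpha,r\rangle+\beta\big),\qquad \alpha\in[0,1]^m,\quad\alpha_i=0,\quad\beta\in\Rb,
\]
which we describe as \emph{raising} $r_i$ to $\langle\alpha,r\rangle+\beta$. It ends with a test $\langle\alpha,r\rangle+\beta\le0$, where $\alpha\in[0,1]^m$ and $\beta\in\Rb$. If the $k$-th instruction raises $r_i$, we obtain $a^k$ from its vector $\alpha$ by setting the $i$-th entry to $-1$, and we put $c_k=\beta$. For the test, we put $a^n=\alpha$ and $c_n=\beta$.

\begin{lemma}
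\label{l:program}
Let $R$ bound all register contents and all numbers $|\beta|$ in a program, and let $X,Y,Y'$ be constructed from it as in section~\ref{s:embedding}. Then each of the relations $X\ssd Y$ and $X\ssd Y'$ holds if and only if the final test is passed.
\end{lemma}
\begin{proof}
Let $r^k$ be the contents of the registers after $k$ instructions, and let $r^n=r^{n-1}$. If the test is passed, then $\pi^k=r^k$ is feasible in \eqref{p:chain} with $\theta=0$, and Theorem~\ref{t:embedding} gives both relations.

Conversely, either relation implies $\theta^*=0$ by Lemma~\ref{l:lower}. Let $\pi$ be an optimal solution, with $\pi^0=0$. If $\pi^{k-1}\ge r^{k-1}$ and the $k$-th instruction raises $r_i$, then $\pi^k\ge r^{k-1}$ and $\pi^k_i\ge\langle\alpha,\pi^k\rangle+\beta\ge\langle\alpha,r^{k-1}\rangle+\beta$. By induction, $\pi^k\ge r^k$ for all $k$. The vector $\pi^n$ passes the test, whose coefficients are nonnegative. Hence, so does $r^n$.
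\end{proof}

\begin{theorem}
\label{t:P}
Deciding $X\ssd Y$ for bivariate vectors with $N$ equally likely rational scenarios is P-complete under logarithmic-space reductions. It remains so when the means are equal and all coordinates are integers bounded by a polynomial in $N$.
\end{theorem}
\begin{proof}
The problem belongs to P by Lemma~\ref{l:dual} and the polynomial solvability of rational linear programs \cite{Khachiyan}. Evaluating a Boolean circuit of binary AND and OR gates, given in topological order, is P-complete \cite{Goldschlager}. We may assume that the two arguments of an AND gate are distinct.

We assign a register to every input and every gate. The register of a true input is raised to $1$. For an OR gate $i$ with arguments $j$ and $l$, we raise $r_i$ to $r_j$ and then to $r_l$. For an AND gate, we raise $r_i$ to $r_j+r_l-1$. Every register ends with its Boolean value. The final test asks whether the output register is at most zero. By Lemma~\ref{l:program} with $R=1$, we have $X\ssd Y$ exactly when the output is false; recall that P is closed under complements.

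Multiplication by $400m(m+1)^3$ preserves dominance and turns all coordinates into integers of polynomial magnitude. They are sums of polynomially many explicit terms of polynomial magnitude, so they are computable in logarithmic space.
\end{proof}

\begin{corollary}
\label{c:others}
Each of the following decision problems is P-complete for rational data, and has a strongly polynomial algorithm if and only if problem {\rm(i)} of Theorem~\ref{t:smale} has one:
\begin{itemize}
\item[{\rm(a)}] whether $U=HV$ for some doubly stochastic $H$, given matrices $U,V\in\Rb^{N\times2}$;
\item[{\rm(b)}] whether two finitely supported distributions in the plane admit a martingale coupling;
\item[{\rm(c)}] whether one finite experiment with three states is a garbling of another.
\end{itemize}
\end{corollary}
\begin{proof}
All three problems are systems of linear inequalities. For equal means, the inequalities $x_l\ge\sum_jH_{lj}y_j$ with $H$ doubly stochastic must be equations. Thus, problem (iii) of Theorem~\ref{t:smale} is a special case of (a) and of (b).

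For (c), we map the plane affinely and injectively into $\Rb^3$ so that all realizations become probability vectors and the common mean becomes $(1/3,1/3,1/3)$. In state $i$, let the two experiments produce signal $j$ with probabilities $3x_{ji}/N$ and $3y_{ji}/N$. A garbling is a nonnegative matrix $H$ with unit column sums such that $x_l=\sum_jH_{lj}y_j$. Adding the three coordinates shows that its row sums equal one as well. This is problem (a).
\end{proof}

\section{Explicit formulae}
\label{s:explicit}

To speak about all formulae resembling \eqref{e:DY}, we use a generous model, which is a parallel algebraic computation tree.

\begin{definition}
\label{d:procedure}
An \emph{algebraic procedure} of depth $d$ and width $S$ starts from a list of at most $S$ real inputs and works in $d$ rounds. Each round appends at most $S$ numbers to the list. Each new number is an affine combination of numbers listed before that round, or the product or quotient of two of them, with a nonzero divisor. The operations of a round, their real coefficients, and the final answer may depend in any way on the signs of the numbers listed so far.
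\end{definition}

A sum of any length takes one round. Maxima, minima, positive parts, quantiles, and the sorting of $k$ numbers take two rounds and width $O(k^2)$. An expression with boundedly many nested operations of these kinds is thus a procedure of bounded depth, with width polynomial in the size of the expression. For $N$ scenarios, formula \eqref{e:DY} has bounded depth and width $O(N^2)$.

\begin{theorem}
\label{t:three}
Let $X$ and $Y$ be bivariate with at most $N$ realizations each.
\begin{itemize}
\item[{\rm(a)}] If $Y_1$ takes at most two values, then $X\ssd Y$ can be decided by an algebraic procedure of bounded depth and polynomial width.
\item[{\rm(b)}] If $Y_1$ takes at most three values, then $X\ssd Y$ can be decided in strongly polynomial time, and also by an algebraic procedure of depth $(\log N)^{O(1)}$ and width $N^{O(\log N)}$.
\end{itemize}
\end{theorem}
\begin{proof}
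We apply Corollary~\ref{c:criterion} with $m\le2$. The system has at most $2N^2$ unknowns $\pi_i(t)$ and $O(N^6)$ inequalities. Its coefficients are obtained in strongly polynomial time, and with bounded depth and polynomial width.

For $m\le1$, each inequality in \eqref{e:criterion} either contains no unknown or bounds one value $\pi_1(t)$ from one side. A non-decreasing solution exists exactly when the former inequalities hold and no lower bound at a point $t$ exceeds an upper bound at a point $t'\ge t$. This proves (a).

For $m\le2$, every inequality, including those expressing monotonicity, contains at most two unknowns. The solvability of $k$ inequalities of this type can be decided in strongly polynomial time \cite{Megiddo}. It can also be decided in $(\log k)^{O(1)}$ parallel steps by $k^{O(\log k)}$ processors performing arithmetic operations and comparisons \cite{LMR}. This proves (b).
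\end{proof}

With one more value, the bounds on depth and width in Theorem~\ref{t:three} become impossible.

\begin{theorem}
\label{t:four}
For every $N\ge96$ divisible by $32$, a bivariate benchmark with $N$ equally likely scenarios exists whose first component takes four values and which has the following property. If an algebraic procedure of depth $d$ and width $S$ decides, for every $X$ with $N$ equally likely real scenarios, whether $X$ dominates this benchmark, then
\[
(d+1)^2\log_2(5S)\ \ge\ \frac N{32}-1 .
\]
\end{theorem}
\begin{proof}
Write $N=32(K+2)$. For a parameter $\tau\in[-1,1]$, we define
\[
g_0=1+\tau,\quad h_0=1,\qquad g_{k+1}=\max(g_k,h_k),\quad h_{k+1}=\frac{g_k+h_k}2+4^{-k-1}.
\]
The numbers $\xi_k=4^k(g_k-h_k)$ satisfy $\xi_0=\tau$ and $\xi_{k+1}=2|\xi_k|-1$, so they stay in $[-1,1]$. We claim that
\begin{equation}
\label{e:invariant}
\frac{g_k+h_k}{2}+4^{-k-1}(1+\xi_k^2)=1+\frac{(1+\tau)^2}4\qquad\text{for all }k .
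\end{equation}
This is clear for $k=0$. From $k$ to $k+1$, the first term increases by $4^{-k-2}(4|\xi_k|+2)$, and the second decreases by the same amount. In particular, $0\le g_k,h_k\le3$. Since $h_{k+1}-h_k\ge-1/2$, the sequence $\hat h_k=h_k+k$ is increasing.

We compute these numbers with three registers. Register $1$ holds $g_k$, while $\hat h_k$ is kept in register $2$ for even $k$ and in register $3$ for odd $k$. Two instructions load $g_0$ and $\hat h_0$. For $k=0,\dots,K-1$, we first raise the spare register to
\[
\tfrac12g_k+\tfrac12\hat h_k+\tfrac k2+1+4^{-k-1}=\hat h_{k+1},
\]
which exceeds its previous content. Then we raise register $1$ to $\hat h_k-k$, so that it holds $g_{k+1}$. The final test is
\[
\tfrac12g_K+\tfrac12\hat h_K\le\frac K2+1+\frac{(1+\tau)^2}4-5\cdot4^{-K-2}.
\]
By \eqref{e:invariant}, it is passed exactly when $|\xi_K|\ge1/2$.

We apply Lemma~\ref{l:program} with $m=3$, $n=2K+3$, and $R=K+3$. There are $16(n+1)=N$ scenarios. The parameter enters only the numbers $c_k$. Hence, the benchmark $Y'$ is fixed, with $Y'_1\in\{0,1,2,3\}$, and the coordinates of the outcome $X_\tau$ are polynomials in $\tau$ of degree at most two. The function $\tau\mapsto\xi_K$ maps each of $2^K$ consecutive subintervals of $[-1,1]$ affinely onto $[-1,1]$. The truth value of $X_\tau\ssd Y'$ therefore changes $2^{K+1}$ times.

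Now we run the procedure on $X_\tau$. After each round $j=0,\dots,d$, we partition $[-1,1]$ into intervals, single points included, on which all listed numbers have constant signs. We claim that, on each interval, these numbers are rational functions of $\tau$ with a common nonvanishing denominator, and that the numerators and the denominator have degree at most $\Delta_j=2(S+2)^j$. This holds for the inputs. On each interval, the operations of the next round are fixed. As the new denominator, we take the square of the old one times the numerators of the at most $S$ divisors. All degrees are then at most $(S+2)\Delta_j$, as claimed.

At most $S$ numbers are new in round $j$. Each numerator vanishes identically or has at most $\Delta_j$ zeros. Thus, round $j$ splits an interval into at most $2S\Delta_j+1\le(5S)^{j+1}$ intervals. The final partition has at most $(5S)^{(d+1)^2}$ members, and the answer is constant on each of them. We conclude that $(5S)^{(d+1)^2}\ge2^{K+1}$.
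\end{proof}

Bounded depth thus requires width $2^{\Omega(N)}$, and polynomial width requires depth of order at least $\sqrt{N/\log N}$. The procedure may be tailored to the benchmark, so preprocessing $Y$ does not help. The proof uses only whether dominance holds. The bound therefore applies to every penalty that vanishes exactly on $A_2(Y)$. This includes the transportation distances of all orders for all ground norms, and any approximation of them within a multiplicative factor.

These results concern exact tests and high accuracy. They do not exclude fast methods with a moderate additive error, and Lemma~\ref{l:dual} still evaluates the penalty in \eqref{p:relaxed} in polynomial time for rational data. They also say nothing about the weaker orders defined by scalarization. We leave open whether a strongly polynomial test exists when the first component of the benchmark takes a fixed number of values larger than three.

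\end{document}
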